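\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\Select}{Select}
\DeclareMathOperator{\spn}{span}
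\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Federated optimization with a Byzantine majority\\ from one proximal step per client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal point method converges whenever the client losses are $\mu$-strongly convex and their gradients have finite variance at the solution. We show that these conditions still suffice when almost all clients are adversarial. Suppose that a fraction $p>0$ of the clients is honest, and that the covariance of their gradients at the solution has operator norm at most $\sigma^2$ and trace at most $r\sigma^2$. Our algorithm, List-SIPP, samples one client per round and receives one proximal point from it. It returns at most $2/p$ models, one of which is within $\cO(\sigma/(\mu\sqrt p))$ of the honest solution with probability $1-\beta$. It contacts $\cO(r+p^{-1}\log(1/\beta))$ clients, up to iterated logarithms of $r$ in the second term. Under a Byzantine majority, the error, the list size and, up to those factors, the number of contacts are all optimal. No smoothness, Lipschitz continuity, similarity or initial guess is needed. Under an honest majority, a variant returns a single model with optimal robustness and sub-Gaussian deviations. The main tool is a proximal method that enlarges its stepsize matrix along every step it takes, so that no reply can raise its Lyapunov function by more than a constant.
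\end{abstract}

\section{Introduction}

In cross-device federated learning, a server trains a model with the help of a large population of clients, most of whom it will meet only once. The goal is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x)=\E_{\xi\sim\cD} f_\xi(x)\Big],
\end{equation}
where $f_\xi$ is the loss of client $\xi$. The distribution $\cD$ may be uniform on a finite set.

\citet{khaled22} showed that proximal steps are well suited to client sampling. Their variance-reduced methods exploit second-order similarity, and are built on the stochastic proximal point method (SPPM). SPPM itself needs only the following condition.

\begin{assumption}\label{asm:main}
(Heterogeneity at the solution). Each $f_\xi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex. There are a point $x_*$ and subgradients $g_\xi\in\partial f_\xi(x_*)$ with
\[
\E g_\xi=0,\qquad \E\,g_\xi g_\xi^\top\preceq\sigma^2I,\qquad \E\sqn{g_\xi}\le\sigma_*^2 .
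\]
\end{assumption}

The point $x_*$ solves \eqref{eq:problem}. We take $0<\sigma\le\sigma_*\le\sqrt d\,\sigma$ without loss of generality, and call $r=\sigma_*^2/\sigma^2$ the \emph{effective rank}. SPPM reaches mean squared error $\epsilon$ after $\tilde\cO(1+\sigma_*^2/(\mu^2\epsilon))$ contacts, however much the losses differ away from $x_*$ \citep{asi19,khaled22}.

This guarantee presumes that every sampled client comes from $\cD$. A server that samples anonymous devices cannot ensure that. Some devices are faulty or malicious (\emph{Byzantine}). Others belong to different populations, and for this reason \citet{khaled22} suggest clustering the clients before optimizing. From the viewpoint of one cluster, all other clients are outliers, and they may be the vast majority. No single model can then be correct. The natural goal is a short \emph{list} containing a good model \citep{charikar17}.

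Robust optimization is usually reduced to robust estimation of the mean of the gradients or of the local models. Under Assumption~\ref{asm:main} neither has the properties that this reduction needs.

\begin{example}\label{ex}
Index the coordinates by $0,\dots,n$, let $\xi=(i,\varsigma)$ be uniform on $[n]\times\{\pm1\}$, and for $L\ge\mu$ let
\[
f_\xi(x)=\tfrac\mu2\sqn x+\varsigma\sigma\sqrt n\,x_i+\tfrac L2(x_0+\varsigma x_i)^2 .
\]
Assumption~\ref{asm:main} holds with $x_*=0$ and $r=n$. At $x=te_0$ the gradient covariance has norm $(\sigma+Lt/\sqrt n)^2$, which is unbounded in $L$ for each $t\neq0$. Every local minimizer has zeroth coordinate $\frac{L\sigma\sqrt n}{\mu(\mu+2L)}\ge\frac{\sigma\sqrt n}{3\mu}$. Thus the honest local models agree with each other on a value whose error grows with the dimension.
\end{example}

We therefore ask:
\begin{center}
\emph{Under Assumption~\ref{asm:main} alone, can a server that receives one vector from each sampled client find the honest solution, with dimension-free error, when most clients are Byzantine?}
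\end{center}

\subsection{Contributions}

We show that it can. Let $p$ be the honest fraction and $\alpha=1-p$ the Byzantine fraction.

\begin{itemize}
\item \textbf{A robust proximal point method (SIPP, Algorithm~\ref{alg:sipp}).} The Stochastic Inflated Proximal Point method adapts a matrix stepsize to the replies. Whatever the other clients do, most honest replies land near $x_*$ (Theorem~\ref{thm:sipp}).
\item \textbf{Optimal list decoding in one pass (Theorem~\ref{thm:list}).} This is our main result. For every $p>0$, List-SIPP returns at most $2/p$ models, one of which has error $\cO(\min\{\sigma_*,\sigma/\sqrt p\}/\mu)$. In a finite population, the same list serves \emph{every} group of relative size at least $p$ that satisfies Assumption~\ref{asm:main} (Corollary~\ref{cor:groups}).
\item \textbf{A single model up to the breakdown point (Theorem~\ref{thm:single}).} For every $\alpha<1/2$ we obtain squared error $\epsilon+\cO\big(\frac{\alpha}{1-2\alpha}\frac{\sigma^2}{\mu^2}\big)$. The leading term in the number of contacts is the same as for estimating a Gaussian mean.
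\end{itemize}

Theorem~\ref{thm:lower} gives matching lower bounds. The price of our guarantees is paid on the downlink: each client uploads one vector, but downloads a matrix that is a multiple of the identity plus a term of rank less than $r$, together with $\cO(1/p)$ vectors.

\section{Related work}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{Method} & \textbf{Byzantine fraction} & \textbf{Limiting error} & \textbf{Heterogeneity condition} & \textbf{Access to a client}\\
\midrule
SPPM \citep{khaled22} & $0$ & $0$ & at $x_*$ & one proximal step\\
PIGS \citep{gaucher26} & $\cO(\min\{1,\mu^2/\delta^2\})$ & $\sqrt\alpha\,\sigma_*/\mu$ & at $x_*$, and $\delta$-similarity & every round\\
\citet{charikar17} & any (list) & $\tilde\cO(\bar\sigma/(\mu\sqrt p))$ & at every $x$ & whole loss, offline\\
Mean estimation \citep{dkklt21} & any (list) & $\sigma/(\mu\sqrt p)$ & $f_\xi=\frac\mu2\sqn{\cdot-X_\xi}$ & whole loss, offline\\
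\midrule
\textbf{Theorem~\ref{thm:list}} & any (list) & $\sigma/(\mu\sqrt p)$ & at $x_*$ & one proximal step\\
\textbf{Theorem~\ref{thm:single}} & $<1/2$ & $\sqrt{\alpha/(1-2\alpha)}\,\sigma/\mu$ & at $x_*$ & one proximal step\\
\bottomrule
\end{tabular}}
\caption{Distance to $x_*$, up to absolute constants. Here $\bar\sigma^2$ bounds the operator norm of the gradient covariance over the whole domain, and $\delta$ bounds the differences between client Hessians. Assumption~\ref{asm:main} bounds neither.}
\label{tab}
\end{table}

\textbf{Proximal methods with client sampling.} The smoothness-free rate of SPPM is due to \citet{asi19}. \citet{khaled22} reproved it by comparing each step with the client's gradient at $x_*$, and we use the same comparison in a changing metric. \citet{lin23} sharpened the variance-reduced rates and gave lower bounds. These works assume that all clients are honest.

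\textbf{Byzantine-robust optimization.} Standard analyses bound gradient dissimilarity at every point \citep{karimireddy22}. Under $(G,B)$-dissimilarity, \citet{allouah23} show that the breakdown point is at most $1/(2+B^2)$. For $L$-smooth convex losses the general bound on $B^2$ is of order $L/\mu$, and under Hessian similarity it is of order $\delta^2/\mu^2$ \citep{gaucher26}. We avoid this barrier by using the strong convexity of each loss. Offline methods with dimension-free error \citep{sever19,gao25} assume a covariance bound on the whole domain and a minority of outliers. Table~\ref{tab} summarizes the closest results.

\textbf{List decoding and clustering.} The closest earlier work is that of \citet{charikar17}. They give each data point its own parameter, confine the parameters to an ellipsoid of small trace through a semidefinite program, and repeatedly cluster and shrink the radius. We owe to them both the ellipsoid and the form of our radius recursion. Their method solves programs involving all the losses at once, and its guarantee is stated under a uniform spectral bound. We learn the ellipsoid online from single replies.

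For mean estimation, the error $\sigma/\sqrt p$ is optimal \citep{dks18} and efficiently attainable \citep{cmy20,dkklt21}. The idea of setting aside a subspace of dimension $\cO(1/p)$ comes from \citet{dkklt21}. In federated learning, \citet{liu24} maintain a list of models by client voting, and \citet{ghosh20} analyze clustering from a warm start.

\textbf{Heavy tails.} Sub-Gaussian mean estimation is possible under a covariance bound \citep{lugosi19,hopkins20}. For one-pass optimization, \citet{das24} obtain a confidence term proportional to $\sigma\sigma_*\log(1/\beta)$, using smoothness and noise bounds at every point. Ours is proportional to $\sigma^2\log(1/\beta)$, but uses more memory.

\textbf{Similar updates.} Adding the outer product of the last step to a stepsize matrix is familiar from covariance matrix adaptation \citep{hansen01}. Our log-determinant potential resembles that of the online Newton step \citep{hazan07}, which \emph{shrinks} the stepsize in observed directions. The scalar concentration argument is in the style of \citet{catoni12}.

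\section{Preliminaries}

\textbf{Sampling model.} In each round the server sends a query to one client and receives a vector. Independently of the past, the client is honest with probability $p$. An honest client holds a fresh $\xi\sim\cD$ and follows the protocol. Otherwise the reply is arbitrary: it may depend on $\cD$, the algorithm and the entire past, but not on future draws. Uniform sampling from a finite population with a fixed Byzantine set is a special case.

The server knows $\mu,\sigma,\sigma_*$ and $p$. A lower bound on $p$ suffices, since the analysis can use independent coins to relabel surplus honest rounds as Byzantine. Throughout, $\beta\in(0,1/4]$ and $\cO(\cdot)$ hides only absolute constants.

\textbf{Matrices.} For $C\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, write $\sqn y_{C^{-1}}=y^\top C^{-1}y$ and $\tr_mC=\sum_{i\le m}\lambda_i$. The matrix $\lift_m(C)$ is obtained by replacing each $\lambda_i$ with $\max\{\lambda_i,\lambda_m\}$. It dominates $C$, has the same top $m$ eigenvalues, and is a multiple of $I$ plus a matrix of rank less than $m$.

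\textbf{Selection.} We use a list version of the majority-ball rule \citep{hsu16}. Given $z_1,\dots,z_K$, call $z_k$ \emph{dense} if more than $K/(\ell+1)$ of the points lie within $2R'/5$ of it. The procedure $\Select_{\ell,R'}$ scans the dense points and keeps each one that is farther than $4R'/5$ from all those already kept. If no point is dense, it returns $\{z_1\}$.

\section{Algorithms and theory}

We first describe one epoch of our method. We then chain epochs to obtain a list, specialize to an honest majority, and give lower bounds. All proofs are in the supplementary material.

\subsection{Basics: the inflated proximal point method}

SIPP makes two changes to SPPM.

\textbf{Step (a): Inflating the stepsize.} Suppose that we measure the error $e=x-x_*$ by $\sqn e_{C^{-1}}$. A bad step $s$ can increase this quantity by a large amount. But if we add $ss^\top$ to $C$ as we take the step, then for \emph{every} $s$,
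\begin{equation}\label{eq:key}
\sqn{e+s}_{(C+ss^\top)^{-1}}\le\sqn e_{C^{-1}}+1 .
\end{equation}
An adversary who pushes in some direction thereby gives later honest clients a larger stepsize in that direction. Proximal steps are stable for any stepsize, so the only cost is extra noise from $g_\xi$. We control that noise by clipping the steps and slowly deflating $C$.

\textbf{Step (b): Freeing a subspace.} Suppose that $x_*$ is within $R$ of one of $\ell$ candidates. Refining each candidate separately would multiply the list size in every epoch. Instead we run one process modulo the span $U$ of the candidates, and let each client move along $U$ without penalty. The expected squared norm of the component of $g_\xi$ in $U$ is at most $\ell\sigma^2$. For $\ell=\cO(1/p)$ this matches the error we are aiming for. Each client still contributes one point, so the next list again has $\cO(1/p)$ elements.

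\begin{algorithm}[t]
\caption{Stochastic Inflated Proximal Point (SIPP), one epoch}\label{alg:sipp}
\KwData{Subspace $U$, center $c$, radius $R$, rate $a\in(0,1]$, noise level $v$, rank $m\in[d]$, length $K$, tolerance $\iota$.}
Let $\Pi$ be the orthogonal projection onto $U^\perp$, and $\cZ=\{z:\norm{\Pi(z-c)}\le R\}$.\\
Set $\eta=\sqrt{a/p}\,/(4vR)$, \ $\gamma=a/R^2$, \ $x_1=\Pi c$, \ $B_0=I/(\gamma K)$.\\
\For{$k=1,\dots,K$}{
Deflate: $C_k=(B_{k-1}^{-1}+\gamma I)^{-1}$.\\
Sample a client. If honest, it returns $z_k\in\cZ$ within distance $\iota$ of
\[\bar z_k=\argmin_{z\in\cZ}\Big[\eta f_{\xi_k}(z)+\tfrac12\sqn{\Pi z-x_k}_{C_k^{-1}}\Big].\]\\
If the reply is missing or is not in $\cZ$, set $z_k=c$.\\
Clip: $s_k=\Pi z_k-x_k$ and $\hat s_k=s_k/\max\{1,\norm{s_k}_{C_k^{-1}}\}$.\\
Move and inflate: $x_{k+1}=x_k+\hat s_k$ and $B_k=\lift_m(C_k+\hat s_k\hat s_k^\top)$.
}
\Return the replies $z_1,\dots,z_K$.
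\end{algorithm}

Under a Byzantine majority the iterates $x_k$ need not approach the solution. The guarantee concerns the replies.

\begin{theorem}\label{thm:sipp}
(Accuracy of honest replies). Let Assumption~\ref{asm:main} hold and let $\Lambda>0$. Suppose that $x_*\in\cZ$, $\dim U\le n$, and
\[
v\ge\sigma,\qquad mv^2\ge\sigma_*^2,\qquad a\ge\alpha,\qquad aK\ge m+\Lambda,\qquad \iota\le\frac R{20K}.
\]
Define
\begin{equation}\label{eq:S}
S^2=\frac{64\,vR}{\mu}\sqrt{\frac ap}+\frac{4n\sigma^2}{\mu^2}.
\end{equation}
Then for each $\rho>0$, with probability at least $1-e^{-\Lambda}$, the number of honest rounds with $\norm{z_k-x_*}>\rho+\iota$ is at most $\Lambda+pKS^2/\rho^2$.
\end{theorem}

In effect, the honest replies obey Chebyshev's inequality around $x_*$ with mean squared distance $S^2$. Neither $d$ nor $\sigma_*$ appears in $S$, in contrast to the local minimizers of Example~\ref{ex}. Ordinary distance-based clustering can now locate $x_*$.

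\subsection{The List-SIPP algorithm}

With $a=1$, $v=\sigma$ and $n\le2/p$, one epoch replaces the radius $R$ by about the geometric mean of $R$ and $\sigma/(\mu\sqrt p)$. Algorithm~\ref{alg:list} shrinks the radius slightly more slowly. This lets the early epochs use a smaller rank and fewer clients.

From now on, an epoch of radius $R$ and length $K$ that is followed by $\Select_{\ell,R'}$ uses the tolerance $\iota=\min\{R/(20K),R'/30\}$.

\begin{algorithm}[t]
\caption{List-SIPP}\label{alg:list}
\KwData{$\mu,\sigma,\sigma_*$, honest fraction $p$, failure probability $\beta$.}
Set $\ell=\lfloor2/p\rfloor$, \ $R_1=12\sigma_*/\mu$, \ $R_\infty=144^2\sigma/(\mu\sqrt p)$.\\
Set $t_1=R_1/R_\infty$, \ $t_{j+1}=t_j^{3/4}$, \ $R_j=t_jR_\infty$.\\
Let $J\ge0$ be the least integer with $t_{J+1}\le2$, and let $\Lambda=\log((2J+1)/\beta)$.\\
Ask $K_0=\lceil32\Lambda/p\rceil$ sampled clients for their local minimizers, to within distance $R_1/30$. Apply $\Select_{\ell,R_1}$ to the replies to get $\cL_1$.\\
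\For{$j=1,\dots,J$}{
Run SIPP with $U=\spn\cL_j$, $c=0$, $R=R_j$, $a=1$, $v=\sigma\sqrt{t_j}$, $m=\lceil r/t_j\rceil$, $K=m+K_0$.\\
Apply $\Select_{\ell,R_{j+1}}$ to the replies to get $\cL_{j+1}$.
}
\Return $\cL_{J+1}$.
\end{algorithm}

\begin{theorem}\label{thm:list}
(Convergence of List-SIPP). Let Assumption~\ref{asm:main} hold, let $p\in(0,1]$, and put $J_r=\log\log(16r)$. Algorithm~\ref{alg:list} makes
\[
\cO\Big(r+\frac{J_r}{p}\log\frac{J_r}{\beta}\Big)
\]
contacts and returns at most $2/p$ points. With probability at least $1-\beta$, one of them is within distance
\[
R_{\mathrm{out}}:=R_{J+1}=\cO\Big(\frac1\mu\min\Big\{\sigma_*,\frac{\sigma}{\sqrt p}\Big\}\Big)
\]
of $x_*$.
\end{theorem}

The algorithm does not depend on which clients we choose to call honest. This has the following consequence for clustered federated learning.

\begin{corollary}\label{cor:groups}
(One list for all groups). Sample uniformly from $M$ clients. Call a set $G$ of clients \emph{coherent} if $|G|\ge pM$, its members follow the protocol, and the uniform distribution on $G$ satisfies Assumption~\ref{asm:main} with parameters $\mu,\sigma,\sigma_*$ and some solution $x_G$. Run Algorithm~\ref{alg:list} with failure probability $\beta/(\ell+1)$. With probability at least $1-\beta$, the list has a point within $3R_{\mathrm{out}}$ of $x_G$ for all coherent $G$ simultaneously.
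\end{corollary}

The groups may overlap, and no separation or warm start is required.

\textbf{Communication complexity.} A contacted client uploads one vector and keeps no state. It downloads $x_k$, a basis of $U$ and the low-rank part of $C_k$, which amounts to $\cO(r+1/p)$ vectors. The query is a deterministic function of the earlier replies, so over a broadcast channel one vector per round suffices. Running the method with a larger value of $\sigma$ reduces $r$, and hence the download, at the cost of a larger error.

\textbf{Computational complexity.} The server spends $\cO(dm^2+d\ell)$ operations per round, $\cO(d\ell^2)$ per epoch to orthonormalize the list, and $\cO(dK^2)$ per selection. The client minimizes a strongly convex function over a set with an explicit projection. If its loss happens to be $L$-smooth, accelerated projected gradient descent needs $\tilde\cO\big(\sqrt{(L+\gamma K/\eta)/\mu}\big)$ steps. Smoothness affects only this local work.

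\textbf{Comparison with existing results.} For $f_\xi=\frac\mu2\sqn{\cdot-X_\xi}$, Theorem~\ref{thm:list} recovers the optimal error of list-decodable mean estimation. It shows that arbitrary strongly convex losses admit the same error, although the server never sees a loss. The number of contacts is additive in $r$ and $1/p$, whereas the mean estimators cited above are analyzed with order $d/p$ samples. Those estimators tolerate a stronger adversary, who sees the whole sample in advance.

\subsection{A single model under an honest majority}

Let $\alpha<1/2$ and fix a target $\epsilon>0$. \emph{Restarted SIPP} has three stages. Stages 2 and 3 use $p=1-\alpha$, $v=\sigma$ and $m=\lceil r\rceil$.

\begin{enumerate}
\item Run Algorithm~\ref{alg:list} with honest fraction $1/2$ and failure probability $\beta/4$. This gives a list $\cL$ of at most four points and a radius $R$.
\item Let $\theta=\frac12-\alpha$ and $\Lambda=\log(8/\beta)$. Run SIPP with $U=\spn\cL$, $c=0$, radius $R$, $a=1$ and $K=m+\lceil16\Lambda/\theta^2\rceil$. Apply $\Select_{1,R'}$ with $R'=12S/\sqrt\theta$, where $S$ is given by \eqref{eq:S} with $n=4$. Call the result $\hat x$ and set $R=R'$.
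\item This stage runs only if $\alpha\le1/4$. Let $A=2\cdot10^5$ and $R_{\mathrm{end}}=\max\{\sqrt\epsilon,A\sqrt\alpha\,\sigma/\mu\}$. Let $i_0\ge0$ be the least integer with $2^{-i_0}R\le R_{\mathrm{end}}$. For $i=i_0,i_0-1,\dots,1$, run SIPP with $U=\{0\}$, $c=\hat x$, radius $R$, and
\[
a=\min\Big\{1,\frac{\mu^2R^2}{A^2\sigma^2}\Big\},\qquad \Lambda=\log\frac{2^{i+2}}\beta,\qquad K=\Big\lceil\frac{m+200\Lambda}a\Big\rceil .
\]
After each epoch, replace $\hat x$ by the output of $\Select_{1,R/2}$ and halve $R$.
\end{enumerate}

\begin{theorem}\label{thm:single}
(Convergence of Restarted SIPP). Let Assumption~\ref{asm:main} hold, let $0\le\alpha<1/2$, and let $0<\epsilon\le\sigma^2/\mu^2$. With probability at least $1-\beta$,
\[
\sqn{\hat x-x_*}\le\epsilon+\cO\Big(\frac{\alpha}{1-2\alpha}\cdot\frac{\sigma^2}{\mu^2}\Big).
\]
The number of contacts is
\[
\cO\Big(\frac{\sigma_*^2+\sigma^2\log(1/\beta)}{\mu^2\epsilon}+\Big(J_r+\frac1{(1-2\alpha)^2}\Big)\log\frac1\beta\Big).
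\]
\end{theorem}

\textbf{Comparison with SPPM.} If only $\sigma_*$ is known, we may take $\sigma=\sigma_*$. Then $m=1$, the stepsize is a scalar, and each round exchanges $\cO(1)$ vectors in both directions. For constant $\beta$ and $\alpha\le1/3$, we recover the communication complexity $\sigma_*^2/(\mu^2\epsilon)$ of SPPM, down to the unavoidable error floor and with no dependence on an initial point.

\subsection{Lower bounds}

The following bounds adapt standard constructions from mean estimation \citep[see][]{dks18,lugosi19}. We include them to confirm optimality in our sampling model.

\begin{theorem}\label{thm:lower}
Consider a protocol that makes $K$ contacts, may see the entire loss of each honest client it contacts, and returns at most $\ell$ points. Suppose that for every instance of Assumption~\ref{asm:main} and every adversary, one of these points is within $\rho$ of $x_*$ with probability at least $1-\beta$. Then:
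\begin{enumerate}
\item[(a)] $\ell\ge\frac34\lfloor1/p\rfloor$.
\item[(b)] If $d\ge2\ell$, then $\rho^2\ge\frac{\alpha}{2p\mu^2}\min\{\sigma^2,\frac{\sigma_*^2}{2\ell}\}$.
\item[(c)] If $\ell=1$ and $\alpha<1/2$, then $\rho^2\ge\frac{\alpha}{1-2\alpha}\frac{\sigma^2}{\mu^2}$.
\item[(d)] $K\ge\frac\alpha p\log\frac1\beta$.
\item[(e)] If $\lfloor r\rfloor\ge4\log(4\ell)$, then $K\ge\frac{\lfloor r\rfloor\sigma^2}{16p\mu^2\rho^2}$.
\item[(f)] If $\ell=1$, then $K\ge\frac{\sigma^2}{2\mu^2\rho^2}\log\frac1{4\beta}$.
\end{enumerate}
\end{theorem}

For $p\le1/2$ and $d\ge4/p$, parts (a) and (b) match the list size and error of Theorem~\ref{thm:list}. At that error, (d) and (e) give $K=\Omega(r+p^{-1}\log(1/\beta))$; when the condition of (e) fails, $r=\cO(1/p)$ and (d) suffices. Part (c) matches the error floor of Theorem~\ref{thm:single}. Parts (e) and (f) match its leading term when $\beta\le1/8$ and $\epsilon$ is at least that floor.

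\section{Conclusion}

The conditions under which SPPM converges are enough for optimal robustness at every fraction of Byzantine clients. One proximal reply per client suffices, and the error is the same, up to constants, as for estimating a mean.

Several limitations remain. Our guarantees are in distance, as they must be when the losses can be infinite arbitrarily close to $x_*$. The constants are large and unoptimized, and we report no experiments. We do not know whether the factor $J_r$ can be removed, or whether the optimal error is attainable with a point-to-point download of $\cO(1/p)$ vectors per client.

\clearpage
\appendix
\part*{Supplementary Material}

\section{Basic facts and notation}

We use $e^y\le1+y+y^2$ for $|y|\le1$, and the Chernoff bound $\Pr(X\le(1-t)\E X)\le\exp(-t^2\E X/2)$ for binomial $X$. If $F$ is $\mu$-strongly convex, $g\in\partial F(z)$ and $g'\in\partial F(z')$, then
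\begin{equation}\label{eq:mono}
\ev{g-g',z-z'}\ge\mu\sqn{z-z'}.
\end{equation}

\begin{fact}\label{fact:trace}
If $\E gg^\top\preceq v^2I$ and $\E\sqn g\le mv^2$, then $\E\,g^\top Cg\le v^2\tr_mC$ for every fixed $C\succ0$.
\end{fact}
\begin{proof}
In an eigenbasis $(u_i)$ of $C$, the left side equals $v^2\sum_i\lambda_i\omega_i$ with $\omega_i=\E\ev{g,u_i}^2/v^2$. These weights lie in $[0,1]$ and sum to at most $m$.
\end{proof}

\section{Algorithm-independent results}

\subsection{The selection rule}

\begin{lemma}\label{lem:select}
$\Select_{\ell,R'}$ returns at most $\ell$ points. If more than $K/(\ell+1)$ of its inputs lie within $R'/5$ of $x_*$, then some returned point lies within $R'$ of $x_*$.
\end{lemma}
\begin{proof}
The balls of radius $2R'/5$ around the kept points are disjoint, and each contains more than $K/(\ell+1)$ inputs. So there are at most $\ell$ of them. Under the hypothesis, any input within $R'/5$ of $x_*$ is dense, and is therefore within $4R'/5$ of a kept point.
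\end{proof}

\subsection{The effect of one inflated step}

Fix $y_*\in\R^d$ and define
\[
\Psi(x,C)=\sqn{x-y_*}_{C^{-1}}+\frac12\sum_{i\le m}\log\lambda_i(C).
\]
Let $\varphi(t)=\min\{t,\frac34t+\frac38\}$ and $\psi(t)=\max\{-\frac32,\varphi(t)\}$. The function $\varphi$ has slope $1$ below $3/2$ and slope $3/4$ above it. The function $\psi$ is nondecreasing and $1$-Lipschitz.

\begin{lemma}\label{lem:step}
Let $C\succ0$ and $x,s\in\R^d$. Put $h=\ev{y_*-x,C^{-1}s}$, $q=\sqn s_{C^{-1}}$ and $\hat s=s/\max\{1,\sqrt q\}$. Then
\[
\Psi\big(x+\hat s,\lift_m(C+\hat s\hat s^\top)\big)\le\Psi(x,C)-\psi(D),\qquad\text{where } D=2h-\tfrac32q .
\]
\end{lemma}
\begin{proof}
Applying $\lift_m$ cannot increase $\Psi$, so we may omit it. Let $e=x-y_*$, and define $\hat h,\hat q$ like $h,q$ with $\hat s$ in place of $s$. Note that $\hat q\le1$. The Sherman--Morrison formula gives
\[
\sqn{e+\hat s}_{(C+\hat s\hat s^\top)^{-1}}
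=\sqn e_{C^{-1}}-2\hat h+\hat q-\frac{(\hat q-\hat h)^2}{1+\hat q}
=\sqn e_{C^{-1}}+1-\frac{(1+\hat h)^2}{1+\hat q}.
\]
This identity holds for any step, so it also proves \eqref{eq:key}.

No eigenvalue decreases when $\hat s\hat s^\top$ is added. Hence $\sum_{i\le m}\log\lambda_i$ grows by at most as much as $\log\det$ does, namely $\log(1+\hat q)\le\hat q$. So $\Psi$ decreases by at least
\[
G=\frac{(1+\hat h)^2}{1+\hat q}-1-\frac{\hat q}2\ge-\frac32 .
\]
It remains to show $G\ge\varphi(D)$. The inequality $y^2/t\ge2y-t$ for $t>0$ gives $G\ge2\hat h-\frac32\hat q$. If $q\le1$, this says $G\ge D\ge\varphi(D)$.

If $q>1$, put $t=\sqrt q$. Then $\hat q=1$ and $\hat h=\frac D{2t}+\frac{3t}4$. There are two cases.
\begin{itemize}
\item If $D\le3/2$, the expression for $\hat h$ is nondecreasing in $t\ge1$. So $\hat h\ge\frac D2+\frac34$ and $G\ge2\hat h-\frac32\ge D$.
\item If $D>3/2$, the AM--GM inequality gives $\hat h\ge\sqrt{3D/2}\ge3/2$. So $G=\frac12\hat h^2+\hat h-1\ge\frac34D+\frac12$.
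\end{itemize}
In both cases $G\ge\varphi(D)$.
\end{proof}

\section{Proofs for SIPP (Algorithm~\ref{alg:sipp})}

Throughout this section the hypotheses of Theorem~\ref{thm:sipp} hold. Let $y_*=\Pi x_*$ and $e_k=x_k-y_*$. For $z\in\cZ$ define
\[
D_k(z)=2\ev{y_*-x_k,C_k^{-1}(\Pi z-x_k)}-\tfrac32\sqn{\Pi z-x_k}_{C_k^{-1}} .
\]
The set $\Pi\cZ$ is a ball of radius $R$ in $U^\perp$, centered at $x_1$ and containing $y_*$. Each $x_{k+1}$ is a convex combination of $x_k$ and $\Pi z_k$, so all iterates stay in this ball. Also $B_k\succeq C_k$, so $B_k^{-1}\preceq C_k^{-1}=B_{k-1}^{-1}+\gamma I$. Therefore, for $1\le k\le K$,
\begin{equation}\label{eq:bounds}
\norm{e_1}\le R,\qquad\norm{e_k}\le2R,\qquad B_k^{-1}\preceq C_k^{-1}\preceq2\gamma K I .
\end{equation}

\begin{lemma}\label{lem:regret}
For every sequence of replies,
\[
\sum_{k=1}^K\Big[\psi(D_k(z_k))+\frac\gamma2\tr_mC_k\Big]\le5aK+\frac m2 .
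\]
\end{lemma}
\begin{proof}
Deflation maps an eigenvalue $\lambda$ of $B_{k-1}$ to $\lambda'=\lambda/(1+\gamma\lambda)$, preserving the order. We have $\log\lambda'-\log\lambda=\log(1-\gamma\lambda')\le-\gamma\lambda'$. Deflation increases the quadratic part of $\Psi$ by $\gamma\sqn{e_k}\le4a$. Together with Lemma~\ref{lem:step}, this gives
\[
\Psi(x_{k+1},B_k)\le\Psi(x_k,B_{k-1})+4a-\frac\gamma2\tr_mC_k-\psi(D_k(z_k)).
\]
By \eqref{eq:bounds}, $\Psi(x_1,B_0)\le aK-\frac m2\log(\gamma K)$ and $\Psi(x_{K+1},B_K)\ge-\frac m2\log(2\gamma K)$. Sum over $k$ and use $\log2\le1$.
\end{proof}

\begin{lemma}\label{lem:honest}
In an honest round $k$, write $g=g_{\xi_k}$ and set
\[
N_k=2\eta\ev{g,e_k},\qquad Q_k=2\eta^2g^\top C_kg+\frac\eta\mu\sqn{(I-\Pi)g}.
\]
Then $D_k(\bar z_k)\ge N_k-Q_k+\eta\mu\sqn{\bar z_k-x_*}$. Conditionally on the past and on the round being honest,
\[
\E N_k=0,\qquad\E N_k^2\le\frac ap,\qquad\E Q_k\le\frac{\gamma\tr_mC_k}{8p}+\frac{\eta n\sigma^2}\mu .
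\]
\end{lemma}
\begin{proof}
Let $F$ equal $f_{\xi_k}$ on $\cZ$ and $+\infty$ elsewhere. Since $x_*\in\cZ$, the function $F$ is proper, closed and $\mu$-strongly convex, and $g\in\partial F(x_*)$. In particular $\bar z_k$ exists and is unique.

Write $y=\bar z_k-x_*$, $s=\Pi\bar z_k-x_k$, $h=-\ev{e_k,C_k^{-1}s}$ and $q=\sqn s_{C_k^{-1}}$. Then $\Pi y=e_k+s$. Optimality of $\bar z_k$ means that $-\eta^{-1}\Pi C_k^{-1}s\in\partial F(\bar z_k)$, so \eqref{eq:mono} gives
\[
h-q=-\ev{\Pi C_k^{-1}s,y}\ge\eta\ev{g,y}+\eta\mu\sqn y .
\]
Substituting $y=e_k+s+(I-\Pi)y$ in the inner product yields
\[
D_k(\bar z_k)=2(h-q)+\frac q2
\ge N_k+\Big[2\eta\ev{g,s}+\frac q2\Big]+\Big[2\eta\ev{(I-\Pi)g,y}+\eta\mu\sqn y\Big]+\eta\mu\sqn y .
\]
By completing squares, the first bracket is at least $-2\eta^2g^\top C_kg$ and the second is at least $-\frac\eta\mu\sqn{(I-\Pi)g}$. This proves the inequality.

The quantities $e_k$ and $C_k$ are determined by the past. Thus $\E N_k=0$ and $\E N_k^2\le16\eta^2v^2R^2=a/p$. The bound on $\E Q_k$ follows from Fact~\ref{fact:trace}, the identity $\eta^2v^2=\gamma/(16p)$, and $\E\sqn{(I-\Pi)g}\le n\sigma^2$.
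\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sipp}]
Let $\chi_k$ be the indicator that round $k$ is honest and $\norm{\bar z_k-x_*}>\rho$. It suffices to bound $\sum_k\chi_k$. Put $u=\eta\mu\rho^2$ and $H=\frac32+\frac34u$, and define
\[
T_k=\begin{cases}\max\{-H,\min\{N_k-Q_k,\frac32\}\}&\text{if round $k$ is honest,}\\ -\frac32&\text{otherwise.}\end{cases}
\]

\emph{Step 1: a pathwise bound.} We claim that
\begin{equation}\label{eq:path}
\psi(D_k(z_k))\ge\tfrac34u\chi_k+T_k-a .
\end{equation}
In a Byzantine round this follows from $\psi\ge-\frac32$. Consider an honest round. By \eqref{eq:bounds}, the gradient of $D_k$ on $\cZ$ has norm at most $2\gamma K(4R+6R)=20aK/R$. Since $\iota\le R/(20K)$, we get $\psi(D_k(z_k))\ge\psi(D_k(\bar z_k))-a$.

Lemma~\ref{lem:honest} and the bound on the slope of $\varphi$ give
\[
\varphi(D_k(\bar z_k))\ge\varphi(N_k-Q_k+u\chi_k)\ge\min\{N_k-Q_k,\tfrac32\}+\tfrac34u\chi_k .
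\]
We also have $-\frac32\ge-H+\frac34u\chi_k$. Taking the maximum of these two inequalities proves \eqref{eq:path}.

\emph{Step 2: concentration.} In an honest round, $Q_k\ge0$ and $(t-\frac32)_+\le t^2/6$ imply
\[
T_k\ge N_k-Q_k-N_k^2/6 .
\]
Moreover $|T_k|\le\min\{H,|N_k|+Q_k\}\le|N_k|+\min\{H,Q_k\}$, so $T_k^2\le2N_k^2+2HQ_k$. Conditionally on the past and on honesty, we use $|T_k|\le H$ and $H\ge\frac32$ to obtain
\[
\E e^{-T_k/H}\le1-\frac{\E T_k}H+\frac{\E T_k^2}{H^2}\le1+\frac{3\,\E Q_k+\frac32\E N_k^2}H .
\]
In a Byzantine round, $e^{-T_k/H}\le1+3/H$. Averaging the two cases and applying Lemma~\ref{lem:honest} gives
\[
\E\big[e^{-T_k/H}\mid\text{past}\big]\le e^{\Delta_k/H},\qquad
\Delta_k=3\alpha+\frac32a+\frac38\gamma\tr_mC_k+\frac{3p\eta n\sigma^2}\mu .
\]
Since $\Delta_k$ is determined by the past, $\exp\big(-\sum_{j\le k}(T_j+\Delta_j)/H\big)$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
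\begin{equation}\label{eq:conc}
-\sum_kT_k\le\sum_k\Delta_k+H\Lambda .
\end{equation}

\emph{Step 3: combining the bounds.} Sum \eqref{eq:path} over $k$, and apply Lemma~\ref{lem:regret} and \eqref{eq:conc}. The total coefficient of $\gamma\sum_k\tr_mC_k$ is $\frac38-\frac12<0$, so we may drop that term. What remains is
\begin{align*}
\frac34u\Big(\sum_k\chi_k-\Lambda\Big)
&\le\Big(5+1+\frac32\Big)aK+3\alpha K+\frac m2+\frac32\Lambda+\frac{3p\eta n\sigma^2K}\mu\\
&\le12aK+\frac{3p\eta n\sigma^2K}\mu ,
\end{align*}
where we used $\alpha\le a$ and $m+\Lambda\le aK$. Dividing by $\frac34\eta\mu\rho^2$ and inserting the value of $\eta$,
\[
\sum_k\chi_k\le\Lambda+\frac K{\rho^2}\Big(\frac{16a}{\eta\mu}+\frac{4pn\sigma^2}{\mu^2}\Big)=\Lambda+\frac{pKS^2}{\rho^2}.\qedhere
\]
\end{proof}

Both of our algorithms use Theorem~\ref{thm:sipp} through the next proposition.

\begin{proposition}\label{prop:shrink}
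In addition to the hypotheses of Theorem~\ref{thm:sipp}, let $\theta\in(0,1)$ and suppose that
\[
(1-\theta)p\ge\frac1{\ell+1},\qquad K\ge\frac{8\Lambda}{\theta^2p},\qquad R'\ge\frac{12S}{\sqrt\theta},\qquad\iota\le\frac{R'}{30}.
\]
Then with probability at least $1-2e^{-\Lambda}$, applying $\Select_{\ell,R'}$ to the replies returns a point within $R'$ of $x_*$.
\end{proposition}
\begin{proof}
By the Chernoff bound, more than $(1-\theta/2)pK$ rounds are honest, except with probability $e^{-\theta^2pK/8}\le e^{-\Lambda}$. Apply Theorem~\ref{thm:sipp} with $\rho=R'/6$, so that $\rho+\iota\le R'/5$ and $S^2/\rho^2\le\theta/4$. Except with probability $e^{-\Lambda}$, at most $\Lambda+\theta pK/4\le\frac38\theta pK$ honest replies are farther than $R'/5$ from $x_*$. So more than $(1-\theta)pK\ge K/(\ell+1)$ replies are within $R'/5$ of $x_*$, and Lemma~\ref{lem:select} applies.
\end{proof}

\section{Proofs for List-SIPP (Algorithm~\ref{alg:list})}

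\begin{proof}[Proof of Theorem~\ref{thm:list}]
Every list has at most $\ell\le2/p$ points by Lemma~\ref{lem:select}. Note also that $p/2>1/(\ell+1)$. Let $E_j$ be the event that $\cL_j$ has a point within $R_j$ of $x_*$.

\emph{Initialization.} By \eqref{eq:mono}, the minimizer of $f_\xi$ is within $\norm{g_\xi}/\mu$ of $x_*$. By Markov's inequality, this is at most $2\sigma_*/\mu=R_1/6$ with probability at least $3/4$. So each round, independently with probability at least $3p/4$, is honest and has $\norm{g_\xi}\le2\sigma_*$. The reply in such a round is within $R_1/5$ of $x_*$. There are at least $pK_0/2$ such rounds, except with probability $e^{-pK_0/24}\le e^{-\Lambda}$. Lemma~\ref{lem:select} then gives $E_1$.

\emph{Induction.} Let $1\le j\le J$ and condition on a history in which $E_j$ holds. Then $x_*$ is within $R_j$ of $U=\spn\cL_j$, so $x_*\in\cZ$. The remaining hypotheses of Theorem~\ref{thm:sipp} hold by the choice of parameters, with $n=\ell$. Put $\varrho=\sigma/(\mu\sqrt p)$. Since $t_j>2$ and $R_j\ge\varrho$,
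\[
S^2\le64\sqrt{t_j}\,R_j\varrho+8\varrho^2\le72\sqrt{t_j}\,R_j\varrho .
\]
As $288\cdot72=144^2$, it follows that
\[
288S^2\le\sqrt{t_j}\,R_jR_\infty=t_j^{3/2}R_\infty^2=R_{j+1}^2 .
\]
Proposition~\ref{prop:shrink} with $\theta=1/2$ gives $E_{j+1}$, except with probability $2e^{-\Lambda}$. The total failure probability is at most $(2J+1)e^{-\Lambda}=\beta$. By the definition of $J$, the final radius satisfies $R_{J+1}\le\min\{R_1,2R_\infty\}$.

\emph{Number of contacts.} We have $t_1\le\sqrt r$ and $\log t_{j+1}=\frac34\log t_j$, so $J=\cO(J_r)$. If $J\ge1$, then $t_{J-i}>2^{(4/3)^i}$ for $0\le i<J$, and so $\sum_{j\le J}1/t_j=\cO(1)$. The number of contacts is therefore
\[
(J+1)K_0+\sum_{j=1}^J\lceil r/t_j\rceil=\cO\Big(r+\frac{J_r}p\log\frac{J_r}\beta\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Theorem~\ref{thm:list} applies to each fixed coherent set, with all other clients regarded as Byzantine. Choose a maximal family of coherent sets whose solutions are pairwise more than $2R_{\mathrm{out}}$ apart. A list point is within $R_{\mathrm{out}}$ of at most one of these solutions.

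If the family had $\ell+1$ members, a union bound would show that with positive probability a list of at most $\ell$ points approximates all of them, which is impossible. So it has at most $\ell$ members. With probability at least $1-\beta$, each of their solutions is within $R_{\mathrm{out}}$ of the list. By maximality, every other $x_G$ is within $2R_{\mathrm{out}}$ of one of these solutions.
\end{proof}

\section{Proofs for Restarted SIPP}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We analyze each epoch conditionally on the success of all earlier ones, which guarantees $x_*\in\cZ$.

\emph{Stage 1.} By Theorem~\ref{thm:list}, this stage fails with probability at most $\beta/4$ and gives $R=\cO(\sigma/\mu)$. Since $J_r\log J_r=\cO(r)$, it makes $\cO(r+J_r\log(1/\beta))$ contacts.

\emph{Stage 2.} We have $(1-\theta)p=(\frac12+\alpha)(1-\alpha)\ge\frac12$, and $K\ge8\Lambda/(\theta^2p)$ because $p>1/2$. Proposition~\ref{prop:shrink} applies with $\ell=1$ and failure probability $\beta/4$. Here $S=\cO(\sigma/\mu)$, so the new radius is $\cO\big(\sigma/(\mu\sqrt{1-2\alpha})\big)$. The stage makes $\cO(r+(1-2\alpha)^{-2}\log(1/\beta))$ contacts. Since $r\le\sigma_*^2/(\mu^2\epsilon)$, this proves the theorem when $\alpha>1/4$.

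\emph{Stage 3.} Now $p\ge3/4$. The epoch with index $i$ has radius $R>2^{i-1}R_{\mathrm{end}}$, which implies $a\ge\alpha$. We apply Proposition~\ref{prop:shrink} with $\ell=1$, $\theta=1/4$ and $R'=R/2$. Its conditions hold because $\frac34p\ge\frac12$, $K\ge200\Lambda\ge128\Lambda/p$, and, with $n=0$,
\[
S^2=\frac{64\sigma R}\mu\sqrt{\frac ap}\le\frac{74R^2}A\le\frac{R^2}{48^2}.
\]
The failure probabilities sum to at most $\sum_{i\ge1}2\cdot2^{-i-2}\beta=\beta/2$. On success,
\[
\sqn{\hat x-x_*}\le R_{\mathrm{end}}^2\le\epsilon+A^2\alpha\sigma^2/\mu^2 .
\]
All radii in this stage are $\cO(\sigma/\mu)$, so $1/a=\cO(\sigma^2/(\mu^2R^2))=\cO(4^{-i}\sigma^2/(\mu^2\epsilon))$. The number of contacts in the stage is
\[
\cO\Big(\frac{\sigma^2}{\mu^2\epsilon}\sum_{i\ge1}4^{-i}\Big(r+i+\log\frac1\beta\Big)\Big)=\cO\Big(\frac{\sigma_*^2+\sigma^2\log(1/\beta)}{\mu^2\epsilon}\Big).\qedhere
\]
\end{proof}

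\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All instances have $f_\xi=\frac\mu2\sqn{\cdot-X_\xi}$. Then $x_*=\E X_\xi$, and the gradient covariance is $\mu^2\operatorname{Cov}(X_\xi)$. Byzantine clients imitate losses of the same form. If the honest law $P$ and a law $P'$ satisfy $pP\le P'$, the adversary can make the observed points i.i.d.\ from $P'$.

Suppose that $n$ instances yield the same observed law and have solutions pairwise more than $2\rho$ apart. A list can succeed on at most $\ell$ of them, so
\begin{equation}\label{eq:pack}
\tfrac34n\le(1-\beta)n\le\ell .
\end{equation}
Parts (b), (c) and (d) are trivial when $\alpha=0$, so in those parts we assume $\alpha>0$.

(a) Take $n=\lfloor1/p\rfloor$ widely separated point masses, let $P'$ be their uniform mixture, and apply \eqref{eq:pack}.

(b) Let $n=2\ell$, $s^2=\min\{\sigma^2,\sigma_*^2/n\}$ and $b=s/(\mu\sqrt{p\alpha})$. Under $P'$, the first $n$ coordinates are independent and equal $b$ with probability $p$ and $0$ otherwise. The other coordinates vanish. Let $P_i$ be $P'$ conditioned on coordinate $i$ being $b$. Then $pP_i\le P'$, and Assumption~\ref{asm:main} holds for $P_i$. The means of the $P_i$ are at pairwise distance $\sqrt2\,\alpha b$. By \eqref{eq:pack} this distance is at most $2\rho$.

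(c) Work on a line. Let $P'$ put mass $\alpha$ at each of $\pm b$ and mass $1-2\alpha$ at $0$. Let $P_\pm$ be $P'$ conditioned on $\{0,\pm b\}$, so that $pP_\pm\le P'$. Choose $b$ so that both have variance $\sigma^2/\mu^2$. Their means are then $\pm\frac\sigma\mu\sqrt{\alpha/(1-2\alpha)}$. Apply \eqref{eq:pack} with $n=2$.

In the remaining parts, Byzantine clients always present $X=0$.

(d) Take $n$ widely separated point masses. With probability $\alpha^K$ all contacts are Byzantine, and the output then does not depend on the instance. So $\beta\ge\alpha^K(1-\ell/n)$. Let $n\to\infty$ and use $\log(1/\alpha)\le p/\alpha$.

(e) Rescale so that $\sigma/\mu=1$, and let $n=\lfloor r\rfloor\le d$. In the first $n$ coordinates, draw $x_*\sim\mathcal N(0,tI_n)$ and $X_\xi\sim\mathcal N(x_*,I_n)$. Reveal which rounds are honest. Their number $K'$ is at most $4pK$ with probability at least $3/4$, and the posterior of $x_*$ is Gaussian with covariance $I_n/(K'+1/t)$.

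Suppose that $16pK\rho^2<n$, and take $t$ large. When $K'\le4pK$, Anderson's inequality bounds the posterior mass of any ball of radius $\rho$ by $\Pr(\chi^2_n\le n/4)\le(e^{3/4}/4)^{n/2}\le e^{-n/4}$. The success probability is then at most $\frac14+\ell e^{-n/4}\le\frac12$, a contradiction.

(f) In the same units, take the honest laws $\mathcal N(\pm\rho',1)$ on a line, with $\rho'>\rho$. The Kullback--Leibler divergence between the two transcripts is at most $2K\rho'^2$. The Bretagnolle--Huber inequality gives $2\beta\ge\frac12e^{-2K\rho'^2}$. Let $\rho'\downarrow\rho$.
\end{proof}

\end{document}
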